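# An Elementary Proof of the Learning Rate of Fast Polynomial Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast polynomial kernel classification (FPC), introduced by Zeng, Wu, Lin and Zhou, minimizes the empirical hinge loss over polynomials of bounded degree without regularization. Its main guarantee is a learning rate under the Tsybakov and geometric noise conditions. We give a short, self-contained proof of this rate. The main tool is a comparison between empirical arithmetic means and population harmonic means, which comes from the identity $\frac{a}{a+b}+\frac{b}{a+b}=1$. It replaces covering numbers, Rademacher averages, localization and Talagrand's inequality. The proof applies to every minimizer and every input dimension, and it gives a faster rate for a suitable choice of degree. We also correct the confidence factor in the original statement, which fails as the confidence level tends to zero.

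## I. Introduction

Kernel classifiers are expensive to train on large samples, because the number of unknowns grows with the number of observations. Zeng, Wu, Lin and Zhou [1] addressed this by minimizing the hinge loss over a finite-dimensional space spanned by polynomial kernels, with no penalty term. Their main theorem [1, Theorem 3] shows that the degree alone controls generalization. Under the Tsybakov noise condition [2] and the geometric noise condition [3], it gives a rate comparable to those known for support vector machines with Gaussian [3] and polynomial [4] kernels.

The proof in [1] rests on several substantial results from empirical process theory. This paper shows that none of them is needed. We use the inequalities of Jensen and Markov, a count of the cells cut out by hyperplanes, and basic properties of the Fourier transform. No theorem of learning theory or approximation theory is imported.

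Section II outlines the argument and compares it with earlier work. Section III states the theorem, and Section IV concludes. Appendix A contains the entire proof. Appendix B gives two examples concerning the statement and proof in [1].

## II. Motivation and Roadmap

### A. Motivations

Let $X=\{x\in\mathbb R^d: x(j)\ge0,\ \sum_j x(j)\le1\}$ be the standard simplex, and let $D=\{(x_i,y_i)\}_{i=1}^m$ be a sample in $Z=X\times\{-1,1\}$. Denote by $\mathcal P_s^d$ the space of polynomials of total degree at most $s$. Its dimension is $n=\binom{s+d}{d}$. FPC chooses centers $\eta_1,\dots,\eta_n$ so that the functions $(1+\eta_j\cdot x)^s$ span $\mathcal P_s^d$. The estimator analyzed in [1] is therefore any

$$
f_{D,n}\in\arg\min_{f\in\mathcal P_s^d}\mathcal E_D(f),\qquad \mathcal E_D(f)=\frac1m\sum_{i=1}^m\bigl(1-y_if(x_i)\bigr)_+ . \tag{1}
$$

To control the sample error, [1] bounds the pseudo-dimension of the clipped polynomials and converts it into a covering number estimate. It then applies a variance bound [3, Lemma 6.1] and two further theorems [3, Theorems 5.1 and 5.6], which depend on Talagrand's inequality and local Rademacher averages. The approximation error is taken from an estimate for Bernstein polynomials in [4].

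The sample error tools were designed for infinite-dimensional classes and general losses. Problem (1) has more structure. The hinge loss is affine on $[-1,1]$, and a clipped polynomial is an average of signs of polynomials.

### B. Roadmap

First, we evaluate the Bayes rule at a randomly perturbed point and take the expectation. A band-limited perturbation makes the result a polynomial $g$ with $|g|\le1$, and the geometric noise condition bounds its error directly.

Second, we show that

$$
(\text{empirical mean of }G)\times(\text{expectation of }1/G)\ \ge\ 1-\frac2m\log\frac N\delta
$$

with confidence $1-\delta$, uniformly over a class of positive functions $G$ having at most $N$ restrictions to any $2m$ points.

Third, we take $G=1+\lambda y\,\bigl(g-\operatorname{sgn}(f_{D,n}-t)\bigr)$ with a small $\lambda>0$, and average over $t\in[-1,1]$. By (1), the first factor is at most one on average. Expanding $1/G$ to second order then bounds the excess risk. One event controls both the estimator and the comparison function $g$.

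### C. Related works

We know of no proof of [1, Theorem 3] other than the original. The closest elementary methods descend from the ghost sample of Vapnik and Chervonenkis [5], which we also use. Catoni [6] developed it in exponential-moment form. For the misclassification loss, Zhivotovskiy and Hanneke [7] obtain fast rates through shifted and offset processes, and Bousquet and Zhivotovskiy [8] observe that the classical relative deviation bounds suffice under Tsybakov noise.

The nearest work is that of Portier [9]. He proves relative deviation bounds by Jensen's inequality and symmetrization, and passes from sets to functions by integrating over level sets. His treatment of sets containing no sample point also uses a statistic with mean one under random swaps. His general bounds require a convexity lemma for the normalized deviation and a sub-Gaussian estimate, and they concern nonnegative functions. To obtain fast rates for a signed excess loss from them, one would split the loss into positive and negative parts and use both tails. Lemma 2 below handles the signed loss in one application and needs neither auxiliary estimate. We have not found this lemma in the literature. It and its use in Lemma 4 are the main contribution of this paper.

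The remaining ingredients are known, and we prove them in the form needed. Smoothing the Bayes rule under geometric noise is the approach of [3], [4]. Our smoothing follows the classical proof of Jackson's theorem by convolution and the cosine substitution [10]. Clipping is used in [11], the affine structure of the hinge loss in [12], and inequality (9) is Zhang's comparison [13]. The cell count goes back to Schläfli; see [14]. Splitting the input space by noise level is the usual way to apply the Tsybakov condition [2], [3].

## III. Generalization Error Analysis

Let the points $z_i=(x_i,y_i)$ be drawn independently from a distribution $\rho$ on $Z$ with marginal $\rho_X$. Fix a Borel version of $\xi(x)=\mathbf P[y=1\mid x]$. With $\operatorname{sgn}(0)=1$, put

$$
f_c=\operatorname{sgn}(2\xi-1),\qquad w=|2\xi-1|,\qquad \mathcal R(h)=\mathbf P[h(x)\ne y].
$$

Thus $f_c$ is the Bayes rule and $\mathcal R$ is the misclassification error. Let $f_\rho(x)$ equal $1$, $0$ or $-1$ according as $\xi(x)$ is greater than, equal to or less than $1/2$. If $f_\rho(x)\neq0$, let $\tau_x$ be the Euclidean distance from $x$ to $\{x'\in X:f_\rho(x')\ne f_\rho(x)\}$. Otherwise let $\tau_x=0$. The two assumptions are those of [1].

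**Definition 1.** The distribution $\rho$ has *Tsybakov noise exponent* $q$ if, for some $\hat c_q>0$,

$$
\rho_X(w\le\hat c_qt)\le t^q\qquad\text{for all }t>0. \tag{2}
$$

**Definition 2.** The distribution $\rho$ has *geometric noise exponent* $\alpha$ if, for some $c>0$,

$$
\int_X|f_\rho(x)|\,e^{-\tau_x^2/t}\,d\rho_X\le c\,t^{d\alpha/2}\qquad\text{for all }t>0. \tag{3}
$$

We use only two properties of $f_\rho$ and $\tau_x$, and both remain true if one sets $f_\rho=1$ where $\xi=1/2$:

$$
w\le|f_\rho|,\qquad f_c(x')=f_c(x)\ \text{ whenever }x'\in X\text{ and }\|x'-x\|<\tau_x. \tag{4}
$$

When $q=\infty$, the exponents below are read as their limits.

**Theorem 1.** *Suppose that (2) and (3) hold with $0<q\le\infty$ and $\alpha>0$. Let $m,s\ge1$ be integers and let $0<\delta<1$. With confidence at least $1-\delta$, every minimizer in (1) satisfies*

$$
\mathcal R(\operatorname{sgn}f_{D,n})-\mathcal R(f_c)\le C_0\left\{s^{-d\alpha}+\left(\frac{n\log(2m+1)+\log(1/\delta)}{m}\right)^{\frac{q+1}{q+2}}\right\}. \tag{5}
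$$

*In particular, if $0<p<2$ and*

$$
s=\lfloor m^{\theta^*}\rfloor,\qquad \theta^*=\frac{q+1}{\alpha(q+2+pq/2)+d(q+1)},
$$

*then on the same event*

$$
\mathcal R(\operatorname{sgn}f_{D,n})-\mathcal R(f_c)\le C\,m^{-\alpha\theta^*}\log\frac e\delta. \tag{6}
$$

*The constants depend only on $d,\alpha,q,c,\hat c_q$ and, in the case of $C$, on $p$.*

The proof is in Appendix A. Estimate (6) is [1, Theorem 3], with one necessary correction: the last factor is printed there as $\log(1/\delta)$. For $\delta\le1/2$ we have $\log(e/\delta)\le3\log(1/\delta)$, so (6) gives the printed bound. The same holds on $(0,\delta_0]$ for any fixed $\delta_0<1$, with a constant depending on $\delta_0$. On the whole interval $(0,1)$ the printed bound is false, as Example 1 in Appendix B shows.

The approximation term in (5) is $s^{-d\alpha}$, where [1] has $s^{-\alpha}$. Taking $s$ of order $(m/\log m)^{(q+1)/[d(\alpha(q+2)+q+1)]}$ in (5) therefore gives the rate

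$$
\left(\frac{\log m}{m}\right)^{\frac{\alpha(q+1)}{\alpha(q+2)+q+1}}, \tag{7}
$$

which is faster than (6). Theorem 1 also covers $d=1$, where the Bernstein estimate used in [1] can fail under (3); see Example 2.

## IV. Conclusion

The learning rate of FPC follows from one smoothing of the Bayes rule, one swapping identity and an average over thresholds. The argument needs no bound on the coefficients of the estimator and no uniqueness of the minimizer. It applies to any polynomial whose empirical hinge loss is at most that of the smoothed Bayes rule.

## Appendix A. Proof of Theorem 1

Write $PG=\int_ZG\,d\rho$ and $P_mG=\frac1m\sum_iG(z_i)$. Let $\bar f=\max\{-1,\min\{f,1\}\}$ denote the clipping of $f$. Since $\mathbf E[y\mid x]=w(x)f_c(x)$, every measurable $h:X\to[-1,1]$ satisfies

$$
L(h):=P\bigl[y(f_c-h)\bigr]=\int_Xw\,|f_c-h|\,d\rho_X. \tag{8}
$$

Thus $L$ is affine in $h$ and takes values in $[0,2]$. For a classifier $h:X\to\{-1,1\}$ we have $\mathcal R(h)=\frac12P[1-yh]$, so $\mathcal R(h)-\mathcal R(f_c)=\frac12L(h)$. The pointwise inequality $|f_c-\operatorname{sgn}f|\le2|f_c-\bar f|$ then gives

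$$
\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le L(\bar f). \tag{9}
$$

The first lemma constructs the comparison polynomial.

**Lemma 1.** *Under (3), for every $s\ge1$ there is $g\in\mathcal P_s^d$ with $|g|\le1$ on $X$ and $L(g)\le c_1s^{-d\alpha}$, where $c_1$ depends only on $d,\alpha,c$.*

*Proof.* Fix a nonzero, real, radial $C^\infty$ function $\varphi$ on $\mathbb R^d$ supported in the ball of radius $1/(2\sqrt d)$. Let $U$ be a random vector with density proportional to $\hat\varphi^{\,2}$. This density is a radial Schwartz function, so $U$ has finite moments of all orders. Its characteristic function $\mathbf Ee^{iv\cdot U}$ is a multiple of $(\varphi*\varphi)(v)$, and hence vanishes for $\|v\|_1>1$.

For $\omega\in\mathbb R^d$ write $\cos\omega=(\cos\omega_1,\dots,\cos\omega_d)$, and let $\Phi(\omega)$ be the point of $X$ nearest to $\cos\omega$. Since $X$ is closed and convex, $\Phi$ is $1$-Lipschitz. Define

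$$
T(\omega)=\mathbf E\,f_c\bigl(\Phi(\omega+U/s)\bigr).
$$

Then $|T|\le1$, and $T$ is even and $2\pi$-periodic in each variable. It is continuous, being the convolution of a bounded function with a density. Its $k$-th Fourier coefficient is that of $f_c\circ\Phi$ multiplied by $\mathbf Ee^{ik\cdot U/s}$, and so vanishes for $\|k\|_1>s$. Hence $T$ is a linear combination of the products $\prod_j\cos(k_j\omega_j)$ with $\|k\|_1\le s$. It follows that $T(\omega)=g(\cos\omega)$ for some $g\in\mathcal P_s^d$.

Each $x\in X$ can be written as $x=\cos\omega=\Phi(\omega)$. Then $|g(x)|\le1$, and $\Phi(\omega+U/s)$ is a point of $X$ within distance $\|U\|/s$ of $x$. By (4),

$$
|g(x)-f_c(x)|\le2\,\mathbf P\bigl[\|U\|\ge s\tau_x\bigr]\le2\,\mathbf E\exp\left(1-\frac{s^2\tau_x^2}{\|U\|^2}\right).
$$

Multiply by $w\le|f_\rho|$, integrate, and apply (3) with $t=\|U\|^2/s^2$. This gives $L(g)\le2ec\,\bigl(\mathbf E\|U\|^{d\alpha}\bigr)s^{-d\alpha}$. ∎

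The next lemma is the only deviation estimate in the proof.

**Lemma 2.** *Let $\mathcal G$ be a countable class of measurable functions $Z\to[\frac12,\frac32]$ having at most $N$ distinct restrictions to any $2m$ points. With confidence at least $1-\delta$,*

$$
P_mG\cdot P(1/G)\ge1-\frac2m\log\frac N\delta\qquad\text{for all }G\in\mathcal G.
$$

*Proof.* Let $z_1',\dots,z_m'$ be an independent copy of the sample, and set

$$
S=\sup_{G\in\mathcal G}\ \prod_{i=1}^m\frac{2G(z_i')}{G(z_i)+G(z_i')}.
$$

Swapping $z_i$ and $z_i'$ according to independent fair coins does not change the distribution of $S$. Once the $2m$ points are fixed, the supremum is bounded by a sum of at most $N$ products. Each product has mean one over the coins, because its factors are independent and

$$
\frac12\left(\frac{2b}{a+b}+\frac{2a}{a+b}\right)=1.
$$

Therefore $\mathbf ES\le N$. By Markov's inequality, $\mathbf E[S\mid D]\le N/\delta$ with confidence at least $1-\delta$.

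From $1+u\le e^u$ we get $2/(1+v)\ge e^{(1-v)/2}$ for $v>0$. Use this with $v=G(z_i)/G(z_i')$, and then apply Jensen's inequality. For every $G\in\mathcal G$,

$$
\mathbf E[S\mid D]\ge\mathbf E\left[\exp\left(\frac12\sum_{i=1}^m\Bigl(1-\frac{G(z_i)}{G(z_i')}\Bigr)\right)\,\middle|\,D\right]\ge\exp\left(\frac m2\bigl(1-P_mG\cdot P(1/G)\bigr)\right).
$$

Taking logarithms proves the lemma. ∎

The value of $N$ comes from a classical count.

**Lemma 3.** *The classifiers $\operatorname{sgn}f$, $f\in\mathcal P_s^d$, have at most $(M+1)^n$ distinct restrictions to any $M$ points $x_1,\dots,x_M\in X$.*

*Proof.* Adding a small positive constant to $f$ makes all the values $f(x_i)$ nonzero without changing $\operatorname{sgn}f(x_i)$. So it suffices to count the open cells into which the hyperplanes $\{f:f(x_i)=0\}$ divide the $n$-dimensional space $\mathcal P_s^d$.

Let $a(M,n)$ be the largest number of cells cut out by at most $M$ hyperplanes in $\mathbb R^n$, with $a(0,n)=a(M,0)=1$. The last hyperplane splits one old cell for each piece into which the others divide it. By induction,

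$$
a(M,n)\le a(M-1,n)+a(M-1,n-1)\le M^n+M^{n-1}\le(M+1)^n. \qquad ∎
$$

Lemmas 2 and 3 give an oracle inequality that holds for every $\rho$. Put

$$
\varepsilon=\frac{n\log(2m+1)+\log(1/\delta)}m.
$$

**Lemma 4.** *Fix $r>0$ and $g\in\mathcal P_s^d$ with $|g|\le1$ on $X$. With confidence at least $1-\delta$, every $f\in\mathcal P_s^d$ with $\mathcal E_D(f)\le\mathcal E_D(g)$ satisfies*

$$
L(\bar f)\le3L(g)+2r\,\rho_X(w\le r)+\frac{32\varepsilon}r. \tag{10}
$$

*Proof.* We may assume $r<1$ and $\varepsilon<1/2$, since otherwise the right side is at least $2$. Let $\lambda=r/8$. For a classifier $h$, define

$$
G_h(x,y)=1+\lambda y\bigl(g(x)-h(x)\bigr)\in[\tfrac12,\tfrac32].
$$

By Lemmas 2 and 3, with confidence at least $1-\delta$,

$$
P_mG_h\cdot P(1/G_h)\ge1-2\varepsilon \tag{11}
$$

for all $h=\operatorname{sgn}f$ such that $f\in\mathcal P_s^d$ has rational coefficients. Any $f\in\mathcal P_s^d$ is a uniform limit on $X$ of such polynomials $f_j\ge f$, and then $\operatorname{sgn}f_j\to\operatorname{sgn}f$ pointwise. By bounded convergence, (11) holds on the same event for all $f\in\mathcal P_s^d$. We work on this event.

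Suppose $\mathcal E_D(f)\le\mathcal E_D(g)$. Let $t$ be uniform on $[-1,1]$ and put $h_t=\operatorname{sgn}(f-t)$, so that $\mathbf E_th_t=\bar f$. Since $1-y\bar f\le(1-yf)_+$ and $1-yg=(1-yg)_+$,

$$
\mathbf E_tP_mG_{h_t}=1+\lambda P_m\bigl[y(g-\bar f)\bigr]\le1+\lambda\bigl(\mathcal E_D(f)-\mathcal E_D(g)\bigr)\le1.
$$

Each $f-t$ belongs to $\mathcal P_s^d$, so (11) and Jensen's inequality give

$$
\mathbf E_tP(1/G_{h_t})\ge(1-2\varepsilon)\,\mathbf E_t\frac1{P_mG_{h_t}}\ge1-2\varepsilon. \tag{12}
$$

To bound the left side from above, let $h$ be any classifier. Since $|g-h|\le2$, considering the cases $w>r$ and $w\le r$ shows that

$$
(g-h)^2\le\frac{2w}r\bigl(|f_c-g|+|f_c-h|\bigr)+4\cdot\mathbf 1_{\{w\le r\}}.
$$

Also $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$. Using (8) and $\lambda=r/8$, we obtain

$$
\begin{aligned}
P(1/G_h)&\le1-\lambda\bigl(L(h)-L(g)\bigr)+\frac{4\lambda^2}r\bigl(L(g)+L(h)\bigr)+8\lambda^2\rho_X(w\le r)\\
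&=1-\frac r{16}\Bigl(L(h)-3L(g)-2r\,\rho_X(w\le r)\Bigr).
\end{aligned}
$$

Take $h=h_t$ and average over $t$. Since $L$ is affine, $\mathbf E_tL(h_t)=L(\bar f)$. Comparison with (12) gives (10). ∎

*Proof of Theorem 1.* Let $\kappa=\frac{q+1}{q+2}$ and take $g$ from Lemma 1. Every minimizer in (1) satisfies $\mathcal E_D(f_{D,n})\le\mathcal E_D(g)$. For $q<\infty$, apply Lemma 4 with $r=\hat c_q\varepsilon^{1/(q+2)}$. By (2) and (9), with confidence at least $1-\delta$,

$$
\mathcal R(\operatorname{sgn}f_{D,n})-\mathcal R(f_c)\le3c_1s^{-d\alpha}+\left(2\hat c_q+\frac{32}{\hat c_q}\right)\varepsilon^\kappa.
$$

For $q=\infty$, take $r=\hat c_q/2$. The middle term of (10) then vanishes and the last equals $64\varepsilon/\hat c_q$. This proves (5).

Now let $s=\lfloor m^{\theta^*}\rfloor$. Then $s\ge m^{\theta^*}/2$ and $n\le(s+1)^d\le2^dm^{d\theta^*}$, so

$$
s^{-d\alpha}\le s^{-\alpha}\le2^\alpha m^{-\alpha\theta^*},\qquad \varepsilon^\kappa\le2^d\,m^{-\kappa(1-d\theta^*)}\log(2m+1)\,\log\frac e\delta.
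$$

By the definition of $\theta^*$,

$$
\kappa(1-d\theta^*)=\alpha\theta^*\left(1+\frac{pq}{2(q+2)}\right)>\alpha\theta^*.
$$

The strict inequality absorbs the factor $\log(2m+1)$, and (6) follows from (5). ∎

## Appendix B. Two Examples

These examples are not used in the proof of Theorem 1. In both, $d=1$, $\rho_X$ is uniform on $[0,1]$, and the labels are deterministic. Hence $w=1$, and (2) holds for every $q$ with $\hat c_q=1$.

**Example 1 (the confidence factor).** Let $y=(-1)^k$ on $I_k=(2^{-k-1},2^{-k}]$ for $k\ge0$, and let $y=1$ at $x=0$. On $I_k$, the distance $\tau_x$ is at least the distance to the nearer endpoint. Therefore

$$
\int_{I_k}e^{-\tau_x^2/t}\,dx\le\min\{2^{-k-1},2\sqrt t\}\le2^{-k/2}t^{1/4}.
$$

Summing over $k$ shows that (3) holds with $\alpha=1/2$.

For any $f\in\mathcal P_s^1$, the classifier $\operatorname{sgn}f$ is constant on at least one of the $s+1$ disjoint intervals $I_{2j}\cup I_{2j+1}$, $0\le j\le s$. Its excess misclassification error is therefore at least $2^{-2s-2}$. For any fixed $m$ and $C$, the quantity $Cm^{-\alpha\theta^*}\log(1/\delta)$ is smaller than this when $\delta$ is close to $1$. The bound printed in [1] then holds with probability $0<1-\delta$.

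**Example 2 (Bernstein polynomials in dimension one).** Let $y=\operatorname{sgn}(x-\frac12)$. Then $\tau_x=|x-\frac12|$, and (3) holds with $\alpha=1$. The Bernstein polynomial of the Bayes rule is $B_sf_c(x)=\mathbf Ef_c(\mathrm{Bin}(s,x)/s)$. For $s>4$ and $\frac12-s^{-1/2}\le x<\frac12$,

$$
|B_sf_c(x)-f_c(x)|\ge2\,\mathbf P\Bigl[\mathrm{Bin}\bigl(s,\tfrac12-s^{-1/2}\bigr)\ge\tfrac s2\Bigr].
$$

By the central limit theorem, the right side has a positive limit. Thus the excess hinge risk $L(B_sf_c)$ is at least of order $s^{-1/2}$, whereas the estimate used in [1, Appendix C] would make it $O(s^{-1})$. The polynomial of Lemma 1 attains $O(s^{-1})$.
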